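\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Alg}{\texttt{Alg}}
\newcommand{\Opt}{\texttt{Opt}}
\newcommand{\WFA}{\texttt{WFA}}

\begin{document}

\title{On the Additive Constant of Deterministic Algorithms\\ for Metrical Task Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best \emph{strict} competitive ratio of deterministic
algorithms for metrical task systems, in the worst case over $n$-point metric
spaces. For every $n\ge2$ it is exactly
$\frac12\bigl(3(n-1)+\sqrt{5(n-1)^2+4}\,\bigr)\approx 2.618\,n$.
The Work Function Algorithm, whose usual ratio $2n-1$ is optimal, has
worst-case strict ratio exactly $4n-5$. More generally, for every ratio
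$c\ge 2n-1$ we find the optimal worst-case additive constant, measured in units
of the largest distance from the initial state.
\end{abstract}

\section{Introduction}

The guarantee of a \emph{$c$-competitive} online algorithm \Alg{} has the form
$\Alg(\rho)\le c\cdot\Opt(\rho)+B$, where $\rho$ is any finite input,
$\Opt(\rho)$ is its optimal offline cost, and the \emph{additive constant} $B$
does not depend on $\rho$. If $B=0$, the algorithm is \emph{strictly
$c$-competitive}. All algorithms in this paper are deterministic.

Emek, Fraigniaud, Korman and Ros\'en \cite{EFKR} showed that the additive
constant of the $k$-server Work Function Algorithm can be dropped if the ratio
is doubled. This turns the ratio $2k-1$ of \cite{KP95} into a strict ratio of
$4k-2$, and the ratio $k$ of the recent preprint \cite{CKZ} into a strict ratio
of $2k$. Their theorem raises the question of how much of such a loss is caused
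by the algorithm, and how much by strictness itself.

We answer this question for \emph{metrical task systems}, the other classical
setting of the Work Function Algorithm. Borodin, Linial and Saks \cite{BLS}
proved that the optimal ratio on $n$ points is $2n-1$ when an additive constant
is allowed, and the Work Function Algorithm attains it (see
\cite[Chapter~9]{BE}). The standard analysis of that algorithm also yields a
strict ratio of about $4n$, the same doubling as in \cite{EFKR}. We are not
aware of a better strict upper bound, or of a strict lower bound above $2n-1$.

We show that the optimal strict ratio, in the worst case over $n$-point metric
spaces and initial states, is
\[
R_n=\frac{3(n-1)+\sqrt{5(n-1)^2+4}}{2}=\varphi^2(n-1)+O(1/n),
\]
where $\varphi$ is the golden ratio. For example, $R_2=3$, $R_3=3+\sqrt6$ and
$R_4=8$. We also show that the worst-case strict ratio of the Work Function
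Algorithm is $4n-5$. So as $n$ grows, this algorithm really does lose a factor
of $2$, whereas the unavoidable loss is $\varphi^2/2\approx1.309$. The ratio
$R_n$ is one end of a trade-off that we determine completely: for each
$c\ge 2n-1$ we give the least worst-case additive constant, relative to the
largest distance from the initial state.

Our results do not concern the classical $k$-server problem. They do apply, with
$n=k+1$, to $k$ servers occupying distinct points of a $(k+1)$-point space when
each request may be declined for a stated penalty (cf.\ \cite{BIN}). There the
state is the uncovered point and a request is a task that charges a single
state. Our lower bounds use only tasks of this kind.

Several tools come from earlier work. The adversary that always charges the
online state, the passage from continuous to discrete time, and algorithms that
follow a fixed itinerary are from \cite{BLS}. Our lower bound ends in an
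infinite system of linear inequalities, as is common in star search. The closest
example is the work of Demaine, Fekete and Gal \cite{DFG}, who study the ratio
and the additive term for searching with turn cost. One period of our itinerary
raises a work function by a constant, so that the period can be repeated; this
is the role of the anchor in \cite{EFKR}. The main new ingredient is the
construction of that period, which proceeds backwards in time.

\section{Preliminaries}

Let $(V,d)$ be a metric space on $n\ge2$ points, called \emph{states}, and let
$o\in V$ be the initial state of both the online and the offline algorithm. Put
\[
h(x)=d(o,x),\qquad r=\max_{x\in V}h(x).
\]
In round $t$ a \emph{task} $\tau_t\colon V\to[0,\infty)$ is revealed. The
algorithm then chooses a state $s_t$ and pays $d(s_{t-1},s_t)$ for movement and
$\tau_t(s_t)$ for service, where $s_0=o$. A function $f$ on $V$ is
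\emph{Lipschitz} if $f(x)\le f(y)+d(x,y)$ for all $x,y$.

The \emph{work function} is defined by $w_0=h$ and
\begin{equation}\label{eq:wf}
w_t(x)=\min_{y\in V}\{w_{t-1}(y)+\tau_t(y)+d(y,x)\}.
\end{equation}
It is Lipschitz, it satisfies $w_{t-1}\le w_t\le w_{t-1}+\tau_t$, and its
minimum is the optimal cost of the first $t$ tasks. The \emph{Work Function
Algorithm} \WFA{} takes $s_t$ to be a minimizer $y$ in \eqref{eq:wf} for
$x=s_{t-1}$. By the properties just listed, this choice satisfies
\begin{equation}\label{eq:wfa}
w_t(s_t)=w_{t-1}(s_t)+\tau_t(s_t),\qquad
w_t(s_{t-1})=w_t(s_t)+d(s_{t-1},s_t).
\end{equation}

We call \Alg{} \emph{$(c,\beta)$-competitive} if
$\Alg(\rho)\le c\cdot\Opt(\rho)+\beta r$ for every finite task sequence $\rho$.
For an integer $1\le j\le n-1$ and a real $c>2n-j-1$, let
\begin{equation}\label{eq:b}
b_j(c)=\frac{j(2c-j-1)}{c-2n+j+1}-c-1
=2j-1-c+\frac{j(4n-3j-3)}{c-2n+j+1}.
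\end{equation}
For $c\ge 2n-1$, let
\[
\beta_n(c)=\max\{0,b_1(c),\dots,b_{n-1}(c)\}.
\]

\section{Tight analysis of the additive constant}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $c\ge 2n-1$.
\begin{enumerate}
\item[(i)] For every $\beta<\beta_n(c)$, there are an $n$-point metric space and
an initial state for which no deterministic online algorithm is
$(c,\beta)$-competitive.
\item[(ii)] For every $n$-point metric space and initial state, some
deterministic online algorithm is $(c,\beta_n(c))$-competitive.
\end{enumerate}
\end{theorem}

For (ii) we construct explicit algorithms whose two parameters are arbitrarily
close to $c$ and $\beta_n(c)$. The exact values then follow by compactness. We
make no claim about running time.

\subsection{The lower bound}

Fix $1\le j\le n-1$ and $0<\eta<1$, and put $p=n-j$. The space $S_{j,\eta}$
consists of a \emph{core} of $p$ points at mutual distance $\eta$, one of which
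is $o$, and of $j$ \emph{leaves}. Each leaf is at distance $1$ from every core
point and at distance $2$ from every other leaf. Thus $r=1$. For $j=n-1$ the
space does not depend on $\eta$, and we call it the \emph{unit star}.

\begin{lemma}\label{lem:lower}
Let $c>2n-j-1$ and $\beta<b_j(c)$. If $\eta$ is sufficiently small, then no
online algorithm is $(c,\beta)$-competitive on $S_{j,\eta}$.
\end{lemma}

\begin{proof}
Suppose that \Alg{} is $(c,\beta)$-competitive. In every round, present the task
that costs $\eta^2$ at the current state of \Alg{} and $0$ elsewhere. The work
function $w$ then changes only at the charged state, and by at most $\eta^2$. In
the same round \Alg{} either pays $\eta^2$ for service or moves a distance of at
least $\eta$. Hence, with $c'=(1+\eta)c$ and $\beta'=(1+\eta)\beta$, after every
round we have
\begin{equation}\label{eq:cruel}
\text{(distance moved)}+\sum_{x\in V}\bigl(w(x)-h(x)\bigr)
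\le(1+\eta)\Alg\le c'\min w+\beta'.
\end{equation}

A \emph{stay} is a maximal run of rounds in which the same state is charged.
Every stay is finite, since otherwise the cost of \Alg{} would diverge while
$\min w$ remained bounded. There are infinitely many stays at leaves, for the
same reason: if only the core were charged from some round on, then $w$ would
remain constant at the leaves. The \emph{level} of a leaf $x$ is
$L(x)=w(x)-1\ge0$.

\medskip\noindent\emph{The cost before a stay at a leaf.}
Consider the moment just before the $J$th stay at a leaf begins, and let $g$ be
the maximum of $w$ on the core. So far \Alg{} has entered a leaf $J$ times and
left a leaf $J-1$ times. These moves have total length $2J-1$.

Let $A$ be the sum of $w-h$ over the core, so that $A\ge p(g-2\eta)$. Suppose
that there have been $k$ stays in the core, and that the $i$th of them raised
$w$ at its state from $\alpha_i$ to $\omega_i$. Then $\alpha_1=0$ and
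$\omega_k\le g$. Moreover $\omega_i\le\alpha_{i+1}+\eta$, because $w$ is
Lipschitz and never decreases. Therefore
\[
A=\sum_{i=1}^k(\omega_i-\alpha_i)\le g+k\eta .
\]
At most $J$ of these stays ended with a move to a leaf. The moves inside the
core thus have total length at least $(k-J)\eta\ge A-g-J\eta$. Substituting in
\eqref{eq:cruel} and using $\min w\le1+\min L$, we obtain
\begin{equation}\label{eq:arrival}
(2-\eta)J+(2p-1)g+\sum_{\text{leaves }x}L(x)\le c'\min L+D,
\end{equation}
where $D=c'+\beta'+1+4p\eta$. In particular, $\min L\to\infty$ as $J\to\infty$.

\medskip\noindent\emph{Sorting the stays.}
For each stay at a leaf, record the level of that leaf when the stay ends. The
recorded values tend to infinity, so they can be sorted, with multiplicity, as
$z_1\le z_2\le\cdots$. Put $z_0=0$. Let $a_l=1$ for $1\le l<j$, and let
$a_j=2p-1$. We claim that
\begin{equation}\label{eq:system}
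(c'-1)z_i\ge(2-\eta)(i+j)-D+\sum_{l=1}^j a_lz_{i+l}
\qquad\text{for all }i\ge0 .
\end{equation}
The right side is nondecreasing in $i$, so it suffices to treat indices with
$z_i<z_{i+1}$. Let the $J$th stay at a leaf be the first after which all $j$
levels exceed $z_i$. These levels were recorded in $j$ different stays. The $i$
stays that recorded $z_1,\dots,z_i$ are different from these and precede the
$J$th. Hence $J\ge i+j$.

After the $J$th stay, the levels sum to at least $z_{i+1}+\dots+z_{i+j}$, and
the largest is at least $z_{i+j}$. Since $w$ is Lipschitz and did not change on
the core during this stay, $g\ge z_{i+j}$. Before the stay, its leaf had some
level $\lambda\le z_i$; after it, that leaf has level at most $g$. No other level
changed. Just before the stay we therefore had
\[
g+\sum_x L(x)\ge\lambda+\sum_{l=1}^j z_{i+l},\qquad
(2p-2)g\ge(2p-2)z_{i+j},\qquad \min L\le\lambda .
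\]
Inserting these bounds in \eqref{eq:arrival} and using $\lambda\le z_i$ proves
\eqref{eq:system}.

\medskip\noindent\emph{Solving the system.}
Let
\[
W=\sum_l a_l=2n-j-2,\qquad M=\sum_l l\,a_l=\frac{j(4n-3j-3)}2 .
\]
By assumption $W<c'-1$. The sequence $\theta i+\gamma$ satisfies
\eqref{eq:system} with equality when
\[
\theta=\frac{2-\eta}{c'-1-W},\qquad
\gamma=\frac{(2-\eta)j+\theta M-D}{c'-1-W}.
\]
So the differences $\Delta_i=z_i-\theta i-\gamma$ satisfy
$\Delta_i\ge\frac1{c'-1}\sum_l a_l\Delta_{i+l}$. They also satisfy
$\Delta_i\ge-\theta i-|\gamma|$. Applying the first inequality $s$ times and then
the second gives
\[
-\gamma=\Delta_0\ge-\Bigl(\frac W{c'-1}\Bigr)^{s}\bigl(\theta js+|\gamma|\bigr).
\]
Letting $s\to\infty$ shows that $\gamma\le0$, that is,
$D\ge(2-\eta)j+\theta M$. Both sides of this inequality are continuous in
$\eta$, and at $\eta=0$ it reads $\beta\ge b_j(c)$. It therefore fails for all
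sufficiently small $\eta$.
\end{proof}

The empty task sequence rules out $\beta<0$, so part (i) of
Theorem~\ref{thm:main} follows.

\subsection{The upper bound}

A \emph{patrol} is an infinite periodic sequence of \emph{stops}, the first of
which is at $o$. A stop consists of a state and a nonnegative \emph{quota}. We
require that the quotas of each state have a positive sum over a period.

A patrol is executed in continuous time. During the interval $(t-1,t]$, it pays
for service at rate $\tau_t(x)$ while it is at $x$. As soon as it has paid the
quota of the current stop, it moves instantly to the next one. Let $u(x)$ be the
service cost paid so far at $x$, and let $C$ be the total cost so far, including
movement. The values of $u$ and $C$ on arrival at a given stop do not depend on
the tasks.

\begin{proposition}\label{prop:patrol}
Let $c\ge1$ and $\beta\ge0$. Suppose that whenever a patrol arrives at a stop,
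say at state $x$, the function $h+u$ is Lipschitz and
\begin{equation}\label{eq:goal}
C\le c\cdot u(x)+(c+\beta)h(x).
\end{equation}
Then there is a $(c,\beta)$-competitive online algorithm.
\end{proposition}

\begin{proof}
The patrol makes finitely many stops during $(t-1,t]$, and they are known once
$\tau_t$ is revealed. Let \Alg{} serve $\tau_t$ at the cheapest of their states.
Its service cost is at most that of the patrol. So is its movement cost, by the
triangle inequality. Thus $\Alg\le C$.

During a stop, $u$ is a convex combination of its values at two consecutive
arrivals, so $h+u$ is always Lipschitz. During $(t-1,t]$, the function $u$ grows
by at most $\tau_t$. Induction with \eqref{eq:wf} now shows that $h+u\le w_t$ at
time $t$. Hence $h(y)+u(y)\le\Opt$ for some state $y$.

Inequality \eqref{eq:goal} in fact holds for every state at all times. For the
current state this is because $c\ge1$. For any other state $x$, consider the
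next stop at $x$ in the patrol: on arrival there, $u(x)$ has its present value
and $C$ is no smaller than it is now. Applying \eqref{eq:goal} to $y$ gives
$\Alg\le c\cdot\Opt+\beta h(y)\le c\cdot\Opt+\beta r$.
\end{proof}

For the construction, fix $c>2n-1$ and $\beta>\beta_n(c)$, and put
$\kappa=c+\beta+1$. By the first expression in \eqref{eq:b},
\begin{equation}\label{eq:mu}
\mu:=\max_{j\in\{0,\dots,n-1\}}
\Bigl\{n-1-j+\frac{j(2c-j-1)}{\kappa}\Bigr\}<c-n .
\end{equation}
It is convenient to measure moves by
\[
e(x,y)=d(x,y)+h(x)-h(y)\ge0 .
\]
We have $e(o,x)=0$ and $e(x,o)=2h(x)$. The sum of $e$ along a walk from $x$ to
$y$ is the length of the walk plus $h(x)-h(y)$.

We build one period of the patrol from its end towards its beginning.
Informally, $v(x)$ below is the quota that remains to be paid at $x$ before the
period ends. For $v\colon V\to[0,\infty)$, let
$K_v(\ell)=|\{y:v(y)\ge\ell\}|$. We maintain two conditions for every state $x$:
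\begin{align}
v(x)&\le v(y)+e(x,y)\quad\text{for all }y\ne x, \tag{A$_x$}\\
\int_{v(o)}^{v(x)}\bigl(c-K_v(\ell)\bigr)\,d\ell&\le\kappa\,h(x). \tag{B$_x$}
\end{align}
The conditions (A$_x$) say that $v-h$ is Lipschitz, and they imply
$v(o)\le v(x)\le v(o)+2r$. The conditions (B$_x$) will yield \eqref{eq:goal}.

Start with $v_0=0$ and $x_1=o$. In \emph{step} $i\ge1$, obtain $v_i$ from
$v_{i-1}$ by raising the coordinate $x_i$ as far as (A$_{x_i}$) and (B$_{x_i}$)
allow, possibly by zero. Then choose $x_{i+1}$ as follows.
\begin{itemize}
\item If (A$_{x_i}$) is tight for some $y\ne x_i$, let $x_{i+1}$ be such a $y$.
We call step $i$ a \emph{slide}.
\item Otherwise (B$_{x_i}$) is tight, and $x_i\ne o$ because (B$_o$) imposes no
restriction. Let $x_{i+1}=o$. We call step $i$ a \emph{return}.
\end{itemize}
The conditions of the states $x\ne x_i$ are preserved by the step. Indeed, the
right side of (A$_x$) can only grow. In (B$_x$) the integrand is positive and can
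only decrease, and the interval of integration can only shrink.

Without returns, this would be the motion of \WFA{} against an adversary that
always charges its state. The next lemma bounds the extra movement caused by the
returns. Let $E_i=\sum_{s<i}e(x_s,x_{s+1})$.

\begin{lemma}\label{lem:movement}
For every $i\ge1$, we have $E_i\le\mu\,(v_i(o)+2r)$.
\end{lemma}

\begin{proof}
Since step $s+1$ changes only the coordinate $x_{s+1}$, induction on $i$ gives
\[
\sum_{x\ne x_i}v_i(x)=\sum_{s<i}\bigl(v_s(x_s)-v_s(x_{s+1})\bigr).
\]
For a slide $s$, the summand on the right is $e(x_s,x_{s+1})$. For a return $s$,
it is the length of the interval $I_s=(v_s(o),v_s(x_s)]$, while
$e(x_s,x_{s+1})=2h(x_s)$. Writing $Q$ for the set of returns before step $i$, we
get
\begin{equation}\label{eq:E}
E_i=\sum_{x\ne x_i}v_i(x)-\sum_{s\in Q}|I_s|+2\sum_{s\in Q}h(x_s).
\end{equation}

Let $s$ be a return, let $\ell\in I_s$, and let $s'<s$ be the last earlier step
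with $x_{s'}=o$. We claim that in one of the steps $s'+1,\dots,s$, a coordinate
other than $o$ rises from below $\ell$ to at least $\ell$. Indeed,
$v_{s'}(x_{s'})=v_s(o)<\ell\le v_s(x_s)$, so there is a first $q\in(s',s]$ with
$v_q(x_q)\ge\ell$. As $x_q\ne o$, step $q-1$ is a slide. Since $e\ge0$, it
follows that $v_{q-1}(x_q)\le v_{q-1}(x_{q-1})<\ell$, which proves the claim.

The ranges $(s',s]$ of different returns are disjoint, and each coordinate
reaches $\ell$ from below at most once. Consequently, if $s$ is the $j$th return
whose interval contains $\ell$, then $j\le n-1$ and $K_{v_s}(\ell)\ge j$. Let
$N=N(\ell)$ be the number of $s\in Q$ with $\ell\in I_s$. Since (B$_{x_s}$) is
tight at every return,
\[
\kappa\sum_{s\in Q}h(x_s)
=\sum_{s\in Q}\int_{I_s}\bigl(c-K_{v_s}(\ell)\bigr)\,d\ell
\le\int\sum_{j=1}^{N(\ell)}(c-j)\,d\ell
=\int\frac{N(2c-N-1)}2\,d\ell .
\]
Put $H=v_i(o)+2r$. All coordinates of $v_i$, and all intervals $I_s$ with
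$s\in Q$, lie in $[0,H]$. Hence \eqref{eq:E} yields
\[
E_i\le\int_0^H\Bigl(n-1-N+\frac{N(2c-N-1)}\kappa\Bigr)d\ell\le\mu H .
\qedhere
\]
\end{proof}

We now decide where the period begins. Consecutive states $x_s$ are distinct and
$V$ is finite, so the length of the walk diverges, and so does $E_i$.
Lemma~\ref{lem:movement} then shows that $v_i(o)\to\infty$. Together with
\eqref{eq:mu}, it also shows that
\[
P_i:=(c-n)v_i(o)-E_i\longrightarrow\infty .
\]
We have $P_1=0$. Let $T$ be the first index with $P_T>0$, and let
$\Lambda=v_T(o)>0$. As $E_i$ is nondecreasing, step $T$ must have raised the
coordinate $o$, so $x_T=o$. By the choice of $T$,
\begin{equation}\label{eq:record}
E_T-E_i\le(c-n)\bigl(\Lambda-v_i(o)\bigr)\qquad\text{for }1\le i\le T .
\end{equation}

For $0\le i\le T$, define $u_i(x)=\max\{\Lambda-v_i(x),0\}$. Then $u_T=0$, and
$u_0$ is the constant $\Lambda$. One period of our patrol visits
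$x_T,x_{T-1},\dots,x_1$ in this order, and the stop with index $i$ has quota
$u_{i-1}(x_i)-u_i(x_i)$. The period starts and ends at $o$, and the quotas of
each state sum to $\Lambda$.

\begin{lemma}\label{lem:valid}
This patrol satisfies the hypotheses of Proposition~\ref{prop:patrol}.
\end{lemma}

\begin{proof}
Consider the arrival at the stop with index $i$ in the first period. At that
moment $u=u_i$. The function $h+u_i=\max\{\Lambda-(v_i-h),\,h\}$ is a maximum of
two Lipschitz functions, so it is Lipschitz.

Let $a=v_i(o)=\min v_i$. The distance travelled so far is $E_T-E_i-h(x_i)$, and
the service cost is
\[
\sum_y u_i(y)=\int_a^\Lambda\bigl(n-K_{v_i}(\ell)\bigr)\,d\ell .
\]
Using \eqref{eq:record} and then (B$_{x_i}$), we obtain
\begin{align*}
C+h(x_i)&\le\int_a^\Lambda\bigl(c-K_{v_i}(\ell)\bigr)\,d\ell\\
&\le\int_a^{v_i(x_i)}\bigl(c-K_{v_i}(\ell)\bigr)\,d\ell
+c\cdot\max\{\Lambda-v_i(x_i),0\}\\
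&\le\kappa\,h(x_i)+c\cdot u_i(x_i).
\end{align*}
Since $\kappa-1=c+\beta$, this is \eqref{eq:goal}.

A whole period adds $\Lambda$ to every coordinate of $u$. It adds
$E_T+n\Lambda<c\Lambda$ to $C$, where the inequality holds because $P_T>0$. Both
hypotheses therefore carry over to all later periods.
\end{proof}

We can now prove part (ii) of Theorem~\ref{thm:main}. Let $c\ge2n-1$. An online
algorithm is a map from nonempty finite task sequences to the finite set $V$.
The set of all such maps is compact in the product topology. For
$\varepsilon>0$, let $F_\varepsilon$ be the set of
$(c+\varepsilon,\beta_n(c)+\varepsilon)$-competitive algorithms. This set is
closed, since the cost on any one sequence depends on finitely many values of
the map. It is nonempty by Proposition~\ref{prop:patrol}, Lemma~\ref{lem:valid}
and the continuity of $\beta_n$. The sets $F_\varepsilon$ are nested, so they
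have a common element, and that algorithm is $(c,\beta_n(c))$-competitive. This
completes the proof of Theorem~\ref{thm:main}.

\subsection{The Work Function Algorithm and the strict ratios}

We next compute the corresponding trade-off for \WFA{}. The potential in the
upper bound is the standard one \cite[Chapter~9]{BE}.

\begin{proposition}\label{prop:wfa}
Let $n\ge2$ and $c\ge2n-1$. Under any tie-breaking rule, the least $\beta$ for
which \WFA{} is $(c,\beta)$-competitive on all $n$-point metric spaces and
initial states is $\max\{0,\,4n-5-c\}$.
\end{proposition}

\begin{proof}
Let $\Phi_t=2\sum_x w_t(x)-w_t(s_t)$. If $s_t=s_{t-1}$, then
$\Phi_t-\Phi_{t-1}\ge\tau_t(s_t)$ by \eqref{eq:wfa}. Otherwise, \eqref{eq:wfa}
and $w_t\ge w_{t-1}$ give
\begin{align*}
\Phi_t-\Phi_{t-1}
&\ge\tau_t(s_t)+\bigl(w_t(s_{t-1})-w_{t-1}(s_{t-1})\bigr)
-w_t(s_t)+w_{t-1}(s_{t-1})\\
&=\tau_t(s_t)+d(s_{t-1},s_t).
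\end{align*}
So the final work function $w$ satisfies $\WFA\le2\sum_x(w(x)-h(x))-\Opt$. Let
$y$ minimize $w$. Then $w(y)-h(y)=\Opt-h(y)$, and every other state $x$ has
$w(x)-h(x)\le\Opt+d(x,y)-h(x)\le\Opt+h(y)$. Hence
\[
\WFA\le(2n-1)\Opt+(2n-4)h(y).
\]
The upper bound follows because $h(y)\le\min\{\Opt,r\}$.

For the lower bound, take the unit star and $0<\varepsilon<1$. Each task below
charges one state, and a leaf is \emph{fresh} if it has never been charged.
Charge $2-\varepsilon$ at $o$, and then $1$ at $o$. The algorithm pays the first
charge and then moves to a leaf. Now $w(o)=2$, and $w=1$ at every fresh leaf.

While \WFA{} is at a fresh leaf and another fresh leaf exists, charge its leaf
$2-\varepsilon$ and then $1$. It pays the first charge. On the second it moves
either to a fresh leaf or to $o$, and $w$ becomes $3$ at the leaf it has left. If
it moves to $o$, charge $1$ at $o$; this sends it to a fresh leaf and leaves $w$
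unchanged. In both cases the iteration costs $4-\varepsilon$.

When \WFA{} reaches the last fresh leaf, it has paid
\[
(3-\varepsilon)+(n-2)(4-\varepsilon)=4n-5-(n-1)\varepsilon ,
\]
whereas $\Opt=r=1$. Let $\varepsilon\to0$.
\end{proof}

By the second expression in \eqref{eq:b}, we have $b_j(2n-1)=2n-j-3$, and
$b_j(c)+c$ is strictly decreasing in $c$. Thus at ratio $2n-1$, \WFA{} has the
optimal worst-case additive constant $(2n-4)r$. At every ratio strictly between
$2n-1$ and $4n-5$, its worst-case additive constant is larger than necessary.
Finally, we consider the case $\beta=0$.

\begin{corollary}\label{cor:strict}
Let $n\ge2$. Every metrical task system on $n$ points has, from every initial
state, a deterministic strictly $R_n$-competitive algorithm, where
\[
R_n=\frac{3(n-1)+\sqrt{5(n-1)^2+4}}{2}.
\]
On the unit star, starting from its center, no deterministic algorithm has a
smaller strict ratio. The worst-case strict ratio of the Work Function Algorithm
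on $n$ points is $4n-5$.
\end{corollary}

\begin{proof}
Let $m=n-1$. By \eqref{eq:b},
\[
b_m(c)=-\frac{c^2-3mc+m^2-1}{c-n}.
\]
The larger root of the quadratic is $R_n$. The quadratic equals $-m^2-m<0$ at
$c=n$, and $m-m^2\le0$ at $c=2n-1$. Hence $R_n\ge2n-1$, and $b_m(c)>0$ for
$n<c<R_n$. Lemma~\ref{lem:lower}, with $j=m$ and $\beta=0$, excludes these strict
ratios on the unit star, and therefore all smaller ones as well.

For $c\ge2n-1$, the number $b_j(c)$ has the same sign as
\[
j(c-j-2)-(c+1)(c-2n+1).
\]
Passing from $j-1$ to $j\le m$ increases this expression by $c-2j-1\ge0$. Since
$b_m(R_n)=0$, we conclude that $\beta_n(R_n)=0$, and
Theorem~\ref{thm:main}(ii) provides the algorithm. The last statement follows
from Proposition~\ref{prop:wfa} and the example in its proof.
\end{proof}

\end{document}
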